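# Reweighted SAPipe: Minimax-Optimal Partial Staleness for Data-Parallel Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipelined data-parallel training hides communication by applying gradients late. SAPipe delays only a fraction $\kappa$ of the parameters. Its convergence theorem covers one step of delay, requires bounded gradients, and draws a new stale set for every gradient. For a fixed stale set and delay $\tau$, the known nonconvex rate has a delay term of order $\tau L/T$, as if every parameter were stale. We show that the fresh parameters can absorb most of this cost. If the stale set is drawn once and the fresh updates are multiplied by one scalar, the smoothness constant $L$ in the delay term is replaced by

$$\Lambda=\min\left\{L,\ \frac{L_c\log d}{\log(1/\kappa)}\right\}.$$

Here $d$ is the number of parameters, and $L_c$ bounds the diagonal of a smoothness matrix and can be as small as $L/d$. Bounded gradients are not needed. For polynomially large $d$, we prove a lower bound that matches the whole rate up to an absolute constant, for all randomized methods that use synchronized gradients.

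## 1 Introduction

In data-parallel training, workers must aggregate their gradients before the model can move. PipeSGD [1] overlaps this communication with computation by updating the model with an old gradient. SAPipe, proposed by Chen et al. [2], does so only for the first few layers and keeps the other layers fresh.

Chen et al. support partial staleness with the following bound [2, Theorem 2]:

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2\le\frac{2R_0}{\eta T}+\kappa L^2\eta^2V_2+\frac{L\eta V_1}{n}.\tag{1}$$

Here $R_0$ is the initial gap, $n$ is the number of workers, $V_1$ bounds the variance, and $V_2$ bounds the squared gradient norm. Their theorems on delay compensation and weight prediction mainly change the middle term. The factor $\kappa$ comes from choosing the stale coordinates independently for every gradient, whereas the system keeps the same layers stale throughout training.

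The theory of delayed SGD already removes $V_2$ and allows any delay $\tau$. Stich and Karimireddy [3] obtain the order

$$Rate_{full}=\frac{\tau LR_0}{T}+\sqrt{\frac{LR_0V_1}{nT}}.\tag{2}$$

This rate gives no credit for the fresh parameters. Refinements that average delays over updates or coordinates [4, 5, 6] still charge a delay of order $\tau$ when a constant fraction of the model is stale. These results leave open whether such partial staleness can save more than a constant factor.

We show that it can, and we determine by how much. With $p=1-\kappa$, define

$$Rate_{part}=\frac{(L+\tau\Lambda)R_0}{T}+\sqrt{\frac{LR_0V_1}{p\,nT}}.\tag{3}$$

Our contributions are:

- We bound the error of unmodified SAPipe for a fixed stale set and any delay. The delay multiplies only a residual curvature, provided the stale set carries less than half of the remaining gradient change. The threshold one half is sharp (§ 3.1, § 4.2).
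- We compensate staleness with a single weight on the fresh updates. For a random fixed stale set, this attains $\min\{Rate_{full},Rate_{part}\}$ for every $\kappa\in(0,1)$ (§ 3.2, § 4.2).
- We prove that this rate is minimax optimal, including both logarithms in $\Lambda$ (§ 4.3).
- We give nonconvex problems on which the gain over (2) is a factor of order $d/\log d$ (§ 5).

## 2 Background

**Preliminaries.** We minimize $F=\frac1n\sum_{i\in[n]}F_i$ over $\mathbb R^d$. In iteration $t\ge0$, worker $i$ computes a stochastic gradient $g_{i,t}$ of $F_i$ at $x_t$. We write $g_t=\frac1n\sum_ig_{i,t}$ and set $g_t=0$ for $t<0$. The error is

$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2.$$

Matrix norms are operator norms. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Staleness pipeline.** A set $S\subseteq[d]$ is fixed before training. Gradient coordinates in $S$ arrive $\tau\ge1$ iterations late, and the others arrive at once. Let $Q$ be the coordinate projector onto $S$, and let $P=I-Q$. Vanilla SAPipe is

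$$x_{t+1}=x_t-\eta(Pg_t+Qg_{t-\tau}).$$

Chen et al. take $\tau=1$. PipeSGD is the case $S=[d]$.

## 3 Design

### 3.1 Partial Staleness

A late gradient does harm when the true gradient has changed in the meantime. We measure how much of this change falls on $S$.

**Definition 1.** *The set $S$ has share $(\theta,\ell)$ for $F$, where $\theta,\ell\ge0$, if for all $x,y$,*

$$\|Q(\nabla F(x)-\nabla F(y))\|^2\le\theta\|\nabla F(x)-\nabla F(y)\|^2+\ell^2\|x-y\|^2.$$

For an $L$-smooth function, every set has share $(0,L)$. Allowing $\theta>0$ can make $\ell$ much smaller. The first term on the right is bounded by gradient norms however far the model has moved, so only $\ell$ interacts with the delay.

### 3.2 Staleness Compensation by Reweighting

Our analysis needs $\theta<1/2$. When most parameters are stale, we restore this condition by giving the fresh updates a weight $b\ge1$. This requires no additional gradient, buffer or message.

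**Algorithm 1** Reweighted SAPipe

1. Initialize $x_0$.
2. **for** $t=0,\dots,T-1$ **do**
3. &emsp; Each worker $i$ computes $g_{i,t}$ at $x_t$.
4. &emsp; Aggregate $Pg_t$, start aggregating $Qg_t$, and receive $Qg_{t-\tau}$.
5. &emsp; $x_{t+1}\leftarrow x_t-\eta\,(b\,Pg_t+Qg_{t-\tau})$.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1.** *(Smoothness) There is a positive semidefinite matrix $A$ such that $\|\nabla F(x)-\nabla F(y)\|\le\|A(x-y)\|$ for all $x,y$. Moreover $\|A\|\le L$ and $\max_jA_{jj}\le L_c$, where $0<L_c\le L$.*

Every $L$-smooth function satisfies this with $A=LI$, so no objective treated in [2] is excluded. Algorithm 1 does not use $A$.

**Assumption 2.** *Conditionally on the past, the $g_{i,t}$ are independent, with mean $\nabla F_i(x_t)$ and variance $\mathbb E\|g_{i,t}-\nabla F_i(x_t)\|^2\le V_1$.*

**Assumption 3.** *$F(x_0)-\inf F\le R_0$, where $R_0>0$.*

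We call $S$ a *$\kappa$-random set* if each coordinate belongs to it independently with probability $\kappa\in(0,1)$. It is drawn once. Throughout, $d\ge2$.

### 4.2 Convergence Analysis

We begin with an arbitrary fixed set. The proofs for this subsection are in Appendix A.

**Theorem 1.** *Under Assumptions 1–3, let $S$ have share $(\theta,\ell)$ with $\varepsilon=1-2\theta>0$. Take $b=1$, $T\ge2\tau$ and $\eta\le\min\{\frac{\varepsilon}{16L},\frac{\sqrt\varepsilon}{6\tau\ell}\}$. Then*

$$\mathcal E_T\le\frac{4R_0}{\varepsilon\eta T}+\frac{28L\eta V_1}{\varepsilon^2n}.$$

For $\theta\le1/4$, let $\eta$ be the smaller of its upper limit and $\sqrt{nR_0/(LV_1T)}$. This gives

$$\mathcal E_T\lesssim\frac{(L+\tau\ell)R_0}{T}+\sqrt{\frac{LR_0V_1}{nT}}.\tag{4}$$

**Remark 1.** *The share $(0,L)$ recovers the known rate (2). At the other extreme, **when $\ell=0$, neither the learning rate nor the bound depends on the delay**.*

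The next statement applies to the prefix of layers chosen by the SAPipe system.

**Corollary 1.** *Under Assumptions 1–3, let $\lambda>0$ and $\alpha\in(0,1]$. Suppose $\|Pv\|^2\ge\alpha\|v\|^2$ for every $v$ in the span of the eigenvectors of $A$ with eigenvalue above $\lambda$. For $T\ge2\tau$, Algorithm 1 with $b=4/\alpha$ and a suitable $\eta$ satisfies*

$$\mathcal E_T\lesssim\frac1\alpha\left[\frac{(L+\tau\lambda)R_0}{T}+\sqrt{\frac{LR_0V_1}{nT}}\right].$$

For a random set, no condition on the eigenvectors is needed. This is our main upper bound.

**Theorem 2.** *Fix $A$, and let $S$ be $\kappa$-random. With probability at least $1-3/d^2$ over $S$, the following holds for all $T\ge2\tau$ and all problems satisfying Assumptions 1–3 with this $A$. Algorithm 1, with $b\in\{1,8/p\}$ and $\eta$ chosen from the scalar parameters alone, satisfies*

$$\mathcal E_T\lesssim\min\{Rate_{full},\,Rate_{part}\}.$$

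**Remark 2.** *The order is never worse than (2). For $\kappa$ bounded away from 1, **partial staleness reduces the effective delay from $\tau$ to $1+\tau\Lambda/L$**.*

Below one half, reweighting can be omitted.

**Proposition 1.** *(a) For fixed $\kappa<1/2$, Theorem 2 holds with $b=1$ and a constant depending only on $\kappa$.*

*(b) Suppose $\theta=|S|/d\in(1/2,1)$. There is an $L$-smooth convex quadratic for which $S$ has share $(\theta,0)$ and the following holds. For every $\eta>0$ and all sufficiently large $\tau$, vanilla SAPipe with exact gradients, started at any nonstationary point, has unbounded gradient norms.*

### 4.3 Lower Bound

A *pipeline method* chooses one query point per worker in each iteration $t=0,\dots,T-1$. Its choices are measurable functions of:

- a random seed;
- the fresh coordinates of all workers' gradients up to iteration $t-1$;
- their stale coordinates up to iteration $t-1-\tau$.

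It chooses its output $\hat x$ by the same rule at $t=T$. It may know $A$, $S$ and all constants. Assumption 2 is read at the query points. This class contains Algorithm 1 with a uniformly random iterate as output. It also contains momentum, Adam, delay compensation, and weight prediction from synchronized gradients.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<L_c\le L$, $T\ge\tau$ and $d\ge C\,(nTL/(\kappa L_c))^4$. There is a positive semidefinite $A$, with $\|A\|\le L$ and $\max_jA_{jj}\le L_c$, such that the following holds with probability at least $9/10$ over a $\kappa$-random $S$. For every pipeline method, some problem satisfying Assumptions 1–3 with this $A$ has*

$$\mathbb E\|\nabla F(\hat x)\|^2\gtrsim\min\{LR_0,\,Rate_{full},\,Rate_{part}\}.$$

The proof is in Appendix B.

**Remark 3.** *Returning $x_0$ gives error at most $2LR_0$. For $T\ge2\tau$ and $d$ as above, **Theorems 2 and 3 therefore match up to an absolute constant in all parameters**. In this range the delay term depends on $\kappa$ through $1/\log(1/\kappa)$. The linear factor $\kappa$ in (1) does not carry over to it.*

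**Remark 4.** *For $S=[d]$, the same matrix forces error $\gtrsim\tau LR_0/T$, however small $L_c/L$ is. **No compensation based on synchronized gradients gives this gain to a fully stale pipeline.***

## 5 Analytical Evaluation

We compare the bounds on objectives with a few sharp directions, a pattern reported for neural networks in [7]. Let

$$F(x)=\psi(\Gamma^\top x)+\psi_0(x).$$

Here $\Gamma\in\mathbb R^{d\times k}$ has orthonormal columns and squared row norms at most $2k/d$. The function $\psi$ is $1$-smooth and $\psi_0$ is $(k/d)$-smooth. Both are bounded below and may be nonconvex. Assumption 1 holds with $A=\sqrt2\,(\Gamma\Gamma^\top+\frac kdI)$, so $L\lesssim1$ and $L_c\lesssim k/d$.

Table 1: Error bounds with exact gradients and constant $\kappa$, in units of $R_0/T$.

| Bound | Order |
|---|---|
| Gradient descent without staleness | $1$ |
| Delayed SGD [3] | $\tau$ |
| Theorem 2 | $1+\tau k\log d/d$ |

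Delays up to order $d/(k\log d)$ thus cost only a constant factor, even without noise to hide them.

Low curvature within the stale block does not explain this gain. For $k=1$ and $\Gamma=\mathbf 1/\sqrt d$, that curvature can be $|S|/d\approx\kappa$. The gain arises because the fresh coordinates act on the same sharp direction and stabilize it.

## 6 Related Work

**Delayed gradients.** Arjevani et al. [8] gave tight delay bounds for convex quadratics, and [3] treats general smooth functions. The analyses in [4, 5] replace the maximum delay by the average delay or the number of workers. Jung et al. [6] analyze Adam with stage-dependent delays through a curvature-weighted root mean square of the delays. Ilin and Richtárik [9] analyze a stale block method under bounded gradients. Zmushko et al. [10] study modern optimizers under one step of delay. To our knowledge, no earlier result uses fresh coordinates to remove sharp directions from the delay term.

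**Staleness mitigation.** Giving stale gradients a smaller learning rate is an established practice [11], and our weight $b$ is a form of it. Proposition 1(b) is a discrete version of a classical fact about scalar delay equations [12]. Our contribution is the nonconvex rate that reweighting attains, together with its optimality.

**Curvature and sampling.** Smoothness matrices have been used for gradient compression [13], in a weaker form than Assumption 1. Coordinate-wise constants appear in asynchronous coordinate descent [14], where delay counts single-coordinate updates. Here every iteration updates the whole model. The idea that random coordinates capture the top eigenspace at a scale set by the diagonal comes from Nyström approximation [15].

**Proof techniques.** Our auxiliary sequence is a variant of perturbed iterate analysis [16]. The lower bound uses the chain function, random rotation and soft projection of Carmon et al. [17], and the Bernoulli masking of Arjevani et al. [18]. We add the embedding into coordinate blocks and the separate treatment of fresh and stale information.

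## 7 Conclusion

We determined the minimax rate of partial staleness for a random fixed stale set. The fresh parameters reduce the curvature that multiplies the delay from $L$ to $\Lambda$. SAPipe attains this rate with one additional scalar weight.

# Appendix

## A Proofs of the Upper Bounds

### A.1 Proof of Theorem 1

Since $F$ is $L$-smooth, we may assume $\ell\le L$. Put $h=\eta L$, $G_t=\nabla F(x_t)$ and $\xi_t=g_t-G_t$, with $G_t=\xi_t=0$ for $t<0$. Let $u_t=PG_t+QG_{t-\tau}$.

**Separating the noise.** The noise $Q\xi_{t-\tau}$ need not have mean zero given $x_t$, because $P\xi_{t-\tau}$ has already moved the model. We therefore filter the noise out of the iterates. Define

$$e_0=0,\qquad e_{t+1}=(1-h)e_t-\eta(P\xi_t+Q\xi_{t-\tau}),\qquad y_t=x_t-e_t.$$

Then $y_{t+1}=y_t-\eta(u_t-Le_t)$. Set

$$X^2=\sum_{t<T}\|G_t\|^2,\qquad Y^2=L^2\sum_{t<T}\|e_t\|^2.$$

The vectors $Pe_t$ and $Qe_t$ are orthogonal, and each is a geometrically weighted sum of martingale differences. Hence

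$$\mathbb EY^2\le h^2\sum_{j\ge0}(1-h)^{2j}\sum_{s<T}\mathbb E\|\xi_s\|^2\le\frac{h}{2-h}\cdot\frac{TV_1}{n}.\tag{5}$$

The next two steps hold on every sample path.

**Descent.** We have $\sum_{t<T}\|u_t\|^2\le X^2$, so $\sum_{t<T}\|u_t-Le_t\|^2\le(X+Y)^2$. By smoothness,

$$F(y_{t+1})\le F(y_t)-\eta\langle\nabla F(y_t),u_t-Le_t\rangle+\frac{\eta h}{2}\|u_t-Le_t\|^2.$$

Sum over $t$, and use $\|\nabla F(y_t)-G_t\|\le L\|e_t\|$ and the Cauchy–Schwarz inequality. This gives

$$\sum_{t<T}\langle G_t,u_t\rangle\le\frac{R_0}{\eta}+2XY+Y^2+\frac h2(X+Y)^2.\tag{6}$$

**Alignment.** Let $c_t=\frac12\|QG_t\|^2-\theta\|G_t\|^2$. For $\tau\le t<T$, Definition 1 gives

$$\begin{aligned}\langle G_t,QG_{t-\tau}\rangle&=\tfrac12\|QG_t\|^2+\tfrac12\|QG_{t-\tau}\|^2-\tfrac12\|Q(G_t-G_{t-\tau})\|^2\\&\ge c_t+c_{t-\tau}-\tfrac{\ell^2}{2}\|x_t-x_{t-\tau}\|^2.\end{aligned}$$

Because $T\ge2\tau$, each $c_s$ with $0\le s<T$ occurs once or twice when we sum over $t$. Moreover,

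$$\|PG_s\|^2+c_s\ge\tfrac\varepsilon2\|G_s\|^2,\qquad\|PG_s\|^2+2c_s=\varepsilon\|G_s\|^2.$$

Write $x_t-x_{t-\tau}$ as $e_t-e_{t-\tau}$ plus $\tau$ increments of $y$. The triangle inequality gives

$$\Big(\sum_{t=\tau}^{T-1}\|x_t-x_{t-\tau}\|^2\Big)^{1/2}\le\eta\tau(X+Y)+\frac{2Y}{L}.$$

Using $\ell\le L$, we obtain

$$\sum_{t<T}\langle G_t,u_t\rangle\ge\frac\varepsilon2X^2-(\eta\tau\ell)^2(X+Y)^2-4Y^2.\tag{7}$$

**Combining the bounds.** The choice of $\eta$ ensures $h/2+(\eta\tau\ell)^2\le\varepsilon/16$. By (6) and (7),

$$\frac\varepsilon2X^2\le\frac{R_0}{\eta}+2XY+5Y^2+\frac\varepsilon8(X^2+Y^2).$$

Since $2XY\le\frac\varepsilon8X^2+\frac8\varepsilon Y^2$ and $\varepsilon\le1$,

$$X^2\le\frac{4R_0}{\varepsilon\eta}+\frac{53}{\varepsilon^2}Y^2.$$

Take expectations, apply (5) with $h\le1/16$, and divide by $T$. $\square$

### A.2 From the Spectrum to the Share

For $\lambda>0$, let $\Pi$ project onto the span of the eigenvectors of $A$ with eigenvalue above $\lambda$. Define

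$$B=\lambda\Pi+A(I-\Pi),\qquad D=\sqrt b\,P+Q,\qquad\tilde F(z)=F(x_0+Dz).$$

Then $\lambda\Pi\preceq B\preceq A$ and $\|B\|\le\min\{\lambda,L\}$.

**Lemma 1.** *Let $0\le\theta_0<\theta\le1$, and suppose $\|Qv\|^2\le\theta_0\|Dv\|^2$ on the range of $\Pi$. Then $\tilde F$ is $\|DAD\|$-smooth, and $S$ has share $\big(\theta,\ 4\|DBD\|\sqrt{\theta/(\theta-\theta_0)}\big)$ for $\tilde F$.*

*Proof.* For any $x,y$ there is a symmetric $H$ with

$$\nabla F(x)-\nabla F(y)=H(x-y),\qquad\|Hv\|\le\|Av\|\ \text{ for all }v.$$

If $F$ is $C^2$, take the average Hessian on the segment. In general, mollify $F$, which preserves Assumption 1, and take a convergent subsequence of these averages.

Since $H^2\preceq A^2$ and the square root is operator monotone, $-A\preceq H\preceq A$. Thus $\|DHD\|\le\|DAD\|$, which proves the smoothness claim.

Let $H'=H-\Pi H\Pi$. For $v_1=\Pi v$ and $v_2=v-v_1$, we have $\|Av_2\|^2\le\lambda v_2^\top Av_2$. Therefore

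$$|v^\top H'v|\le2\|v_1\|\|Av_2\|+v_2^\top Av_2\le\lambda\|v_1\|^2+2v_2^\top Av_2\le2v^\top Bv.$$

It follows that $\|DH'D\|\le2\|DBD\|$.

A gradient difference $\Delta=\nabla\tilde F(z)-\nabla\tilde F(z')=DHD(z-z')$ can now be written as $Dv+r$. Here $v$ is in the range of $\Pi$ and $\|r\|\le2\|DBD\|\|z-z'\|$. As $QD=Q$,

$$\|Q\Delta\|\le\sqrt{\theta_0}\|Dv\|+\|r\|\le\sqrt{\theta_0}\|\Delta\|+2\|r\|.$$

By Cauchy–Schwarz, the square of the right side is at most $\theta\|\Delta\|^2+\frac{4\theta}{\theta-\theta_0}\|r\|^2$. $\square$

**Proof of Corollary 1.** The points $z_t=D^{-1}(x_t-x_0)$ satisfy

$$z_{t+1}=z_t-\eta(PDg_t+QDg_{t-\tau}).$$

This is vanilla SAPipe on $\tilde F$, with variance parameter $bV_1$ and gap $R_0$. Also $\|\nabla F(x_t)\|\le\|\nabla\tilde F(z_t)\|$.

With $b=4/\alpha$, every $v$ in the range of $\Pi$ satisfies $\|Dv\|^2\ge4\|v\|^2+\|Qv\|^2\ge5\|Qv\|^2$. Apply Lemma 1 with $\theta_0=1/5$ and $\theta=1/4$, and then apply (4). For any $\tilde L\ge\|DAD\|$ and $\tilde\lambda\ge\|DBD\|$, a learning rate chosen from these bounds gives

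$$\mathcal E_T\lesssim\frac{(\tilde L+\tau\tilde\lambda)R_0}{T}+\sqrt{\frac{\tilde LR_0\,bV_1}{nT}}.\tag{8}$$

Take $\tilde L=bL$ and $\tilde\lambda=b\lambda$. $\square$

### A.3 Proof of Theorem 2

We use the matrix Chernoff inequalities [19, Theorem 1.1] in the following form. Let $\Sigma$ be a sum of independent positive semidefinite matrices, each of dimension at most $d$ and norm at most $L_c$. Then

$$\mathbb E\Sigma\succeq mI\ \Longrightarrow\ \Pr[\lambda_{\min}(\Sigma)\le m/2]\le d\,e^{-m/(8L_c)},\tag{9}$$

$$\mathbb E\Sigma\preceq mI,\ s\ge m\ \Longrightarrow\ \Pr[\|\Sigma\|\ge s]\le d\left(e^{s-m}(m/s)^s\right)^{1/L_c}.\tag{10}$$

With $b=1$ and share $(0,L)$, inequality (4) gives $\mathcal E_T\lesssim Rate_{full}$ for every $S$. Set

$$\lambda=\frac{72L_c\log d}{\log(1/\kappa)}.$$

If $\lambda>L$, then $\Lambda>L/72$, so $Rate_{full}\le72\,Rate_{part}$ and we are done. Assume $\lambda\le L$, so that $\lambda=72\Lambda$. We claim that, with probability at least $1-3/d^2$,

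$$\Pi P\Pi\succeq\frac p2\Pi,\qquad\|B^{1/2}PB^{1/2}\|\le2p\lambda,\qquad\|A^{1/2}PA^{1/2}\|\le2pL.\tag{11}$$

Let $M$ be any of $\lambda\Pi$, $B$ and $A$. The matrix $M^{1/2}PM^{1/2}$ has mean $pM$. It is a sum of independent terms, one for each coordinate $j$, of norm at most $M_{jj}\le L_c$. The same holds with $Q,\kappa$ in place of $P,p$.

*Case $\kappa\ge1/16$.* Convexity gives $\log(1/\kappa)\le3p$, so $p\lambda/L_c\ge24\log d$. For the first event, apply (9) on the range of $\Pi$ with $m=p\lambda$. For the other two, apply (10) with $s=2m$, taking $m=p\lambda$ and $m=pL$. Since $e/4\le e^{-1/8}$, each event fails with probability at most $d^{-2}$.

*Case $\kappa<1/16$.* The last two events always hold, since $2p>1$. The first holds if $\|\lambda\Pi Q\Pi\|<\lambda/2$. By (10) and $2e\kappa\le\kappa^{1/3}$, it fails with probability at most

$$d(2e\kappa)^{\lambda/(2L_c)}\le d\,\kappa^{\lambda/(6L_c)}=d^{-11}.$$

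This proves the claim. The events in (11) involve neither $F$, the noise, $T$ nor $\tau$. When they hold, the hypothesis of Corollary 1 is satisfied with $\alpha=p/2$, so $b=8/p$. Furthermore,

$$\|DAD\|=\|A^{1/2}(bP+Q)A^{1/2}\|\le17L,$$

and likewise $\|DBD\|\le17\lambda$. Inequality (8) gives $\mathcal E_T\lesssim Rate_{part}$. We use whichever value of $b$ has the smaller bound. $\square$

### A.4 Proof of Proposition 1

(a) Fix $\kappa<\theta_0<\theta<1/2$, depending only on $\kappa$. Put

$$c_\kappa=\theta_0\log(\theta_0/\kappa)-\theta_0+\kappa>0,\qquad\lambda=3L_c\log d/c_\kappa.$$

Apply (10) to $\lambda\Pi Q\Pi$ with $m=\kappa\lambda$ and $s=\theta_0\lambda$. With probability at least $1-d^{-2}$, we get $\|\Pi Q\Pi\|\le\theta_0$. Lemma 1 with $D=I$ then gives share $(\theta,\ell)$ with $\ell=O_\kappa(\min\{\lambda,L\})=O_\kappa(\Lambda)$. Theorem 1, tuned as in (4), completes the proof.

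(b) Let $F(x)=\frac L2\langle v,x\rangle^2$ with $v=\mathbf 1/\sqrt d$. Gradient differences are multiples of $v$, so $S$ has share $(\theta,0)$. Put $h=\eta L$ and $w_t=\langle v,x_t\rangle$, with $w_t=0$ for $t<0$. Then $w_0\ne0$ and

$$w_{t+1}=(1-h(1-\theta))w_t-h\theta w_{t-\tau}.$$

The generating function of $(w_t)$ is $w_0/\chi(\omega)$, where

$$\chi(\omega)=1-(1-h(1-\theta))\omega+h\theta\omega^{\tau+1}.$$

As $\tau\to\infty$, $\chi(e^{-s/(\tau+1)})$ converges locally uniformly to $h(1-\theta+\theta e^{-s})$. The limit vanishes at $s=\log\frac{\theta}{1-\theta}+i\pi$, which has positive real part. By Hurwitz's theorem, $\chi$ has a zero in the open unit disc for all large $\tau$. The generating function of a bounded sequence has no pole there, so $(w_t)$ is unbounded. $\square$

## B Proof of Theorem 3

### B.1 The Chain Function

Let $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$, and $\Psi(s)=0$ otherwise. Let $\Phi(s)=\sqrt e\int_{-\infty}^se^{-u^2/2}du$. On $\mathbb R^N$, define $\phi=\sum_{i=1}^N\phi_i$, where

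$$\phi_1(a)=-\Phi(a_1),\qquad\phi_i(a)=\Psi(-a_{i-1})\Phi(-a_i)-\Psi(a_{i-1})\Phi(a_i)\quad(i\ge2).$$

We use these facts from [17, Lemmas 1–3] and [18, Lemma 2]:

- $\phi(0)-\inf\phi\le12N$, $\phi$ is $152$-smooth, and $\|\nabla\phi\|_\infty\le23$.
- If $|a_N|\le1$, then some $i$ has $|a_i|\le1$ and $|\partial_i\phi(a)|>1$.
- $\Psi,\Psi',\Phi,\Phi'$ are nonnegative and at most $e,\sqrt{54/e},\sqrt{2\pi e},\sqrt e$, respectively.

At most one of the two terms of $\phi_i$ is active, so the last fact gives $\|\nabla\phi_i\|\le23$.

Let $j(a)$ be the largest $i$ with $|a_i|>1/2$, or $0$ if there is none. Then $\nabla\phi_i(a)=0$ for $i>j(a)+1$. We set $\phi_{N+1}=0$.

Let $U\in\mathbb R^{M\times N}$ have orthonormal columns $U_i$. For $w\in\mathbb R^M$, put

$$R=230\sqrt N,\qquad\varsigma=\sqrt{1+\|w\|^2/R^2},\qquad\rho=w/\varsigma,\qquad a=U^\top\rho,$$

$$f_U(w)=\phi(a)+\|w\|^2/10.$$

The next lemma is the soft projection argument of [17], included for completeness.

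**Lemma 2.** *The function $f_U$ is $153$-smooth, and $f_U(0)-\inf f_U\le12N$. If $|a_N|\le1$, then $\|\nabla f_U(w)\|\ge1/2$.*

*Proof.* The gap bound is immediate. The Jacobian of $\rho$ is $J=(I-\rho\rho^\top/R^2)/\varsigma$. It has norm at most $1/\varsigma$, and differentiating it shows that it is $(6/R)$-Lipschitz. We have

$$\nabla f_U=JU\nabla\phi(a)+w/5,\qquad\|\nabla\phi\|\le R/10.$$

The smoothness constant is therefore at most $152+0.6+0.2$.

If $\|w\|\ge R/2$, then $\|\nabla f_U\|\ge\frac R{10}(1-1/\sqrt{1.25})\ge1/2$. Otherwise, choose $i$ with $|a_i|\le1$ and $|\partial_i\phi(a)|>1$. Then

$$|\langle U_i,\nabla f_U\rangle|\ge\frac{1-1/20}{\sqrt{1.25}}-\frac{\sqrt{1.25}}5\ge\frac12.\qquad\square$$

### B.2 A Hard Problem in One Eigenspace

Let $M=\lceil C_1T\log(2nT)\rceil$, where $C_1$ is a sufficiently large absolute constant.

**Lemma 3.** *Fix $S$. Let $\Gamma\in\mathbb R^{d\times M}$ have orthonormal columns, with $A\Gamma=\mu\Gamma$ and $\mu>0$. Let $W\in\{I,P\}$ and $\|W\Gamma\|^2\le\nu$. Define*

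$$K=\min\left\{T,\sqrt{\nu\mu R_0nT/V_1}\right\},\qquad K'=\begin{cases}0&\text{if }W=I,\\T/\tau&\text{otherwise,}\end{cases}$$

*with $K=0$ if $\nu=0$, and $K=T$ if $\nu>0=V_1$. For every pipeline method, some problem satisfying Assumptions 1–3 has*

$$\mathbb E\|\nabla F(\hat x)\|^2\gtrsim\frac{\mu R_0}{1+K+K'}.$$

*Proof.* **Objective.** Set

$$N=\lceil8(1+K+K')\rceil\le25T,\qquad\gamma^2=\frac{\mu R_0}{1836N},\qquad\beta=\frac{153\gamma}{\mu}.$$

Draw $U$ uniformly. Give every worker the objective $F(x)=\gamma\beta f_U(w)$, where $w=\Gamma^\top(x-x_0)/\beta$. By Lemma 2, its gap is at most $12N\gamma\beta=R_0$. Also,

$$\|\nabla F(x)-\nabla F(y)\|\le\mu\|\Gamma^\top(x-y)\|=\|\Gamma^\top A(x-y)\|\le\|A(x-y)\|.$$

**Stochastic gradients.** With $j=j(a)$, write $\nabla F=G^{old}+G^{new}$, where

$$G^{old}=\gamma\Gamma\Big(JU\sum_{i\le j}\nabla\phi_i(a)+\frac w5\Big),\qquad G^{new}=\gamma\Gamma JU\nabla\phi_{j+1}(a).$$

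Each query draws an independent $\zeta\sim\mathrm{Bernoulli}(q)$ and returns

$$G^{old}+(I-W)G^{new}+\frac\zeta q\,WG^{new}.\tag{12}$$

This is unbiased. If $K\in\{0,T\}$, take $q=1$, so there is no noise. Otherwise take $q=K^2/(nTN)\le1$. The variance is then at most $23^2\gamma^2\nu/q\le V_1$.

**Counting revealed directions.** Let $Z_t=1$ if $\nu>0$ and some worker draws $\zeta=1$ in iteration $t$. Let $Z_t=0$ otherwise. Then $\mathbb E\sum_{t<T}Z_t\le K$. This is immediate for $K\in\{0,T\}$, and otherwise follows from $nTq=K^2/N\le K$.

Set $k_0=0$ and

$$k_{t+1}=\begin{cases}k_t+Z_t&\text{if }W=I\text{ or }t<\tau,\\\max\{k_t+Z_t,\ k_{t-\tau}+1\}&\text{otherwise.}\end{cases}$$

Induction gives $k_t\le\sum_{s<t}Z_s+K't/T$. By Markov's inequality, $\Pr[k_T\ge N]\le1/8$.

**An auxiliary run.** Run the method with the same seed and the same Bernoulli draws, but with one change to (12). In iteration $t$, take $j$ to be the largest $i\le\min\{k_t,N\}$ with $|a_i|>1/2$, or $0$ if there is none.

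Condition on the seed and the draws, which fixes every $k_t$. At a given query, $U\nabla\phi_i(a)$ depends on $U$ only through its first $i$ columns. Hence an auxiliary answer in iteration $t$ uses only the first $k_t+1$ columns. Its image under $W$ uses only the first $k_t+Z_t$ columns.

If $W=I$, that image is the whole answer. If $W=P$, it is the fresh part, and the rest cannot affect a query before iteration $t+\tau+1$. In either case, induction on $t$ shows that the auxiliary queries in iteration $t$ are functions of the first $k_t$ columns. This includes the output at $t=T$.

For $k_t<i\le N$, given those columns, $U_i$ is uniform on the unit sphere of a subspace of dimension at least $M-N$. Since $\|\rho\|\le R$, the spherical cap bound gives, at each such query,

$$\Pr[|a_i|>1/2]\le2\exp\left(-\frac{M-N}{8R^2}\right).$$

There are at most $(nT+1)N$ pairs of a query and an index. Because $N\le25T$, a sufficiently large $C_1$ makes the probability that any of these events occurs at most $1/8$.

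If none occurs, the modified index equals $j(a)$ at every auxiliary query, so the two runs coincide. If also $k_T<N$, the output has $|a_N|\le1/2$. By Lemma 2, $\|\nabla F(\hat x)\|\ge\gamma/2$ with probability at least $3/4$. Some fixed $U$ therefore gives $\mathbb E\|\nabla F(\hat x)\|^2\ge3\gamma^2/16$. $\square$

### B.3 Choice of the Matrix

Set

$$r=\lceil L/L_c\rceil,\qquad m=\min\left\{r,\left\lfloor\frac{\log d}{2\log(1/\kappa)}\right\rfloor\right\}.$$

Since $d\ge\kappa^{-4}$, the floor is at least $\log d/(4\log(1/\kappa))\ge1$.

Choose $\lfloor d/(2r)\rfloor$ *long* blocks of $r$ coordinates and equally many *short* blocks of $m$ coordinates, all disjoint. Define

$$A=\frac Lr\sum_{\text{blocks }\mathcal I}\mathbf 1_{\mathcal I}\mathbf 1_{\mathcal I}^\top.$$

Then $\|A\|=L$ and $A_{jj}\le L_c$. The normalized indicator of a long block is an eigenvector with eigenvalue $L$. That of a short block has eigenvalue $Lm/r$, which is at least $\Lambda/8$ because $r\le2L/L_c$.

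Call a long block *good* if at most a fraction $2p$ of it is fresh. By Markov's inequality, this has probability at least $1/2$. Call a short block *good* if it is entirely stale. This has probability $\kappa^m\ge d^{-1/2}$.

The number of good blocks of each kind is binomial. For sufficiently large $C$, its mean is at least

$$\frac{\sqrt d}{4r}\ge\frac{\sqrt C\,(nT)^2}{8}\ge2M.$$

By the scalar Chernoff bound, both numbers are at least $M$ with probability at least $1-2e^{-M/4}\ge9/10$. Fix such an $S$.

We apply Lemma 3 three times. Each time, the columns of $\Gamma$ are the normalized indicators of $M$ good blocks of one kind. Their supports are disjoint, so $\|P\Gamma\|^2$ is the largest fresh fraction among these blocks. Each application gives error $\gtrsim\min\{LR_0,\delta_i\}$, with $\delta_i$ as follows.

| $i$ | Blocks | $W$ | $\nu$ | $\delta_i$ |
|---|---|---|---|---|
| 1 | long | $I$ | $1$ | $LR_0/T+\sqrt{LR_0V_1/(nT)}$ |
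| 2 | long | $P$ | $2p$ | $\min\{\tau LR_0/T,\ \sqrt{LR_0V_1/(pnT)}\}$ |
| 3 | short | $P$ | $0$ | $\tau\Lambda R_0/T$ |

The third row uses $T\ge\tau$.

If the minimum in $\delta_2$ is its first term, then $\delta_1+\delta_2\ge Rate_{full}$. Otherwise $\delta_1+\delta_2+\delta_3\ge Rate_{part}$. The hardest of the three problems therefore proves Theorem 3. $\square$

For Remark 4, take $S=[d]$ and apply Lemma 3 to long blocks with $W=P=0$ and $\nu=0$.

## C Discussion

The results have the following scope.

- For $\tau=1$ or $A=LI$, Theorem 2 has the known order (2) when $\kappa$ is constant. Its gain requires a long delay and $\Lambda\ll L$. Our numerical constants are not optimized and are larger than those in (1).
- Theorem 2 also holds when whole layers are made stale independently. In that case $L_c$ must bound the norm of each layer's diagonal block of $A$, and the sums in Appendix A.3 have one term per layer. A deterministic prefix is covered by Theorem 1 and Corollary 1.
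- The matrix $A$ must be the same at all points. We have not measured $L_c$ for practical networks, and we report no experiments.
- Theorem 3 does not cover a worker that uses its own stale-layer gradient before synchronization, as in weight prediction Options 1 and 3 of [2].
- The noise terms are optimal under Assumption 2. Smooth sample losses evaluated at several points permit variance reduction, which is a different oracle model.
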